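\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,boxedminipage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\salt}{\mathsf{salt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Silent Oblivious Transfer from a Random Oracle,\\
and Norm-Verified Aggregation with Constant Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In two-server aggregation systems such as PRIO and PINE, a client uploads a whole field element for every coordinate, however small its entries are. Oblivious transfer (OT) offers a way around this, but OT correlations are themselves expensive to send. Compressing them has required structured assumptions such as learning parity with noise.

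We show that a random oracle suffices. We generate $n$ random string OTs from keys of $o(n)$ bits, in time $n^{1+o(1)}$, with security against every adversary that makes quasi-polynomially many queries. This gives a semi-honest OT extension protocol with $o(1)$ bits of communication per random OT, where previous random-oracle protocols need $\omega(1)$. For security $2^\kappa$ and $\mathrm{poly}(\kappa)$ time, we improve the $\kappa/\log\kappa$ bits per OT of SoftSpokenOT by more than any polylogarithmic factor. As an application, a client can secret-share an integer vector of bounded Euclidean norm, and prove the bound, using only $O(1)$ bits per coordinate more than it takes to describe the vector in the clear. The results are asymptotic. The main tool is a binary code of rate $1-o(1)$ whose parity checks follow orthogonality relations modulo $3$.
\end{abstract}

\section{Introduction}
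\label{sec:intro}

In the PRIO architecture~\cite{CB17}, each client splits a vector $x\in\Z^d$ into additive shares over a field $\F_q$ and gives one share to each of two servers. To limit the influence of a dishonest client, the servers check that $\|x\|_2^2\le B$ before they add the shares to their totals. The PINE protocol of Rothblum, Omri, Chen and Talwar~\cite{ROCT24} performs this check with $\tilde O(\sqrt d)$ extra field elements.

The remaining cost is that of the shares. One share can be replaced by a seed, but the other takes $d\log q$ bits. The vector itself can be described in $\frac d2\log(B/d)+O(d)$ bits when $B\ge d$. For one of the parameter sets evaluated in~\cite{ROCT24} ($d=10^6$, $B=2^{30}$, $q\approx2^{64}$), the client sends $64$ bits per coordinate to convey about $7$.

The comparison with earlier systems in~\cite{ROCT24} shows what stands in the way. PRIO+~\cite{AGJOP22} has short uploads, but its servers run OT protocols and exchange long messages. ELSA~\cite{RSWP23} has the client supply the OT correlations, which makes the upload long again. One would like the client to supply them in compressed form. Pseudorandom correlation generators do this, and the result is known as \emph{silent OT}~\cite{BCGIKS19}. The known generators rest on learning parity with noise (LPN) or on other structured assumptions.

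Much less is known when the only available tool is a hash function, modeled as a random oracle. For security $2^\kappa$, the OT extension protocol of Ishai, Kilian, Nissim and Petrank~\cite{IKNP03} sends $\Theta(\kappa)$ bits per OT. Kolesnikov and Kumaresan~\cite{KK13} saved a logarithmic factor for short messages. Roy's SoftSpokenOT~\cite{Roy22} sends about $\kappa/\log T$ bits per OT, at the price of a factor of about $T$ in time. Security against polynomial-time adversaries requires $\kappa/\log T\to\infty$, so none of these protocols gets down to a constant number of bits per OT.

\subsection{Our Work}
\label{subsec:our-work}

Our main result is that OT correlations can be compressed with a random oracle alone. For a sufficiently small absolute constant $c>0$, let
\[
\lambda(n)=\left\lfloor\exp\left(c\cdot\frac{(\log\log n)^2}{\log\log\log n}\right)\right\rfloor .
\]
This function grows faster than every power of $\log n$.

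\begin{theorem}[Informal version of Corollary~\ref{cor:main}]
\label{thm:intro-ot}
In the random oracle model there are the following generators for $n$ random $1$-out-of-$2$ string OTs. The bounds hold against computationally unbounded adversaries that make $Q$ queries.
\begin{enumerate}
\item \textbf{Sublinear keys:} The keys have total length $O(n/\lambda(n))$, the running time is $n^{1+o(1)}$, and the distinguishing advantage is at most $Q\cdot2^{-\lambda(n)}$.
\item \textbf{Exponential security:} The keys have total length $O(n\kappa/\lambda(\kappa))+\mathrm{poly}(\kappa)$, the running time is $n\cdot\mathrm{poly}(\kappa)$, and the advantage is at most $Q\cdot2^{-\kappa}$.
\end{enumerate}
Two semi-honest parties can produce the keys themselves from base OTs, within the same communication bounds. They need $n^{o(1)}$ base OTs in the first case and $\mathrm{poly}(\kappa)$ in the second.
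\end{theorem}

To our knowledge, Part~1 is the first construction of OT from a random oracle with sublinear, or even linear, key length or communication. We use it to remove the dependence on the field size from the leading term of the client's upload.

\begin{theorem}[Informal version of Theorem~\ref{thm:norm}]
\label{thm:intro-agg}
Let $B\ge d$, and let $q$ be a prime that exceeds a sufficiently large constant times $B$, with $\log q\le d^{1/3}$. In the random oracle model, a client can give two servers additive shares over $\F_q$ of any $x\in\Z^d$ with $\|x\|_2^2\le B$, and prove this bound in zero knowledge, by sending
\[
\frac d2\log\frac Bd+O(d)\quad\text{bits.}
\]
Apart from public coins, the servers exchange $o(d)$ bits. The upload is optimal up to the $O(d)$ term, even among protocols that offer neither privacy nor verification.
\end{theorem}

In this protocol the client deals the keys, so there are no base OTs and no public-key operations.

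\medskip\noindent{\bf Silent OT: Overview.}
As in~\cite{IKNP03}, it is enough to give the parties XOR-shares of $r_i\Delta_i$, where $r_i$ is the receiver's choice bit and $\Delta_i$ is a string known to the sender that the receiver cannot guess. Hashing then produces an OT. Roy~\cite{Roy22} generates such shares with no communication when the sender's secret $y$ lies in a set small enough to enumerate. His method gives shares of $r\cdot f(y)$ for a random bit $r$ and \emph{every} function $f$. However, a secret that the honest parties can enumerate can also be guessed. The usual remedy is to run many copies with independent secrets and force their bits $r$ to agree. Each extra copy costs one bit per OT.

We instead give the sender one long secret $\sigma$. The copy at position $z$ uses a short sketch $y_z(\sigma)$ of it. We force the bits $(r_z)$ into a binary code, which costs only the redundancy of the code. Suppose that the code satisfies $r_i=\sum_{z\in\cN}r_z$, and that some label $\Lambda(\sigma)$ can be read from each of the sketches $y_z(\sigma)$ with $z\in\cN$. Adding shares over $\cN$ then gives shares of $r_i\Lambda(\sigma)$, even when $y_i(\sigma)$ does not determine $\Lambda(\sigma)$. We want each position to collect enough labels to determine all of $\sigma$, while the code has rate $1-o(1)$.

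A dimension count rules this out if the sketches and labels are linear over $\F_2$ (Remark~\ref{rem:linear}). We therefore take them to be linear over $\F_3$. Let $\sigma\in\F_3^k$, let a position be a tuple of sign vectors $z_1,\dots,z_k\in\{\pm1\}^v$, and let its sketch be $\sum_l\sigma_lz_l\in\F_3^v$. Replace $z_l$ by any vector orthogonal to it. The inner product of the new sketch with the old $z_l$ does not depend on the replacement, and it differs from the original inner product by $v\sigma_l$. The two values therefore reveal $\sigma_l$.

We thus need a code in which each bit is the sum of the bits at the orthogonal sign vectors. When $v$ is a power of two, these constraints have exponentially small relative rank over $\F_2$. So sketches of $v=O(\log k)$ symbols suffice for a secret of $k$ symbols. Finally, a tensor power makes the number of secrets much larger than the number of positions.

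\medskip\noindent{\bf Short uploads: Overview.}
The client shares $x$ modulo a small number, and then helps the servers quadruple the modulus repeatedly. Reading modular shares as integers is correct except at coordinates that wrap around, and the expected number of these falls geometrically. The client repairs them with a message proportional to their number. Hiding their locations takes $O(d)$ OTs in total, and Theorem~\ref{thm:intro-ot} supplies these for $o(d)$ bits.

\medskip\noindent{\bf Performance analysis.}
Table~\ref{table:ot} compares the communication per OT with that of earlier protocols. Our constants are far too large for deployment. Section~\ref{sec:performance} discusses this and the other limitations.

\begin{table}[!t]
\centering
\begin{tabular}{|l||c|c|}
\hline
Protocol & Bits per random OT & Assumption beyond a hash function\\
\hline\hline
IKNP~\cite{IKNP03} & $\Theta(\kappa)$ & none\\
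\hline
SoftSpokenOT~\cite{Roy22} & $\Theta(\kappa/\log T)$ & none\\
\hline
Silent OT~\cite{BCGIKS19} & $o(1)$ & LPN\\
\hline
This work, $\kappa>\lambda(T)$ & $O(\kappa/\lambda(T))$ & none\\
\hline
This work, $\kappa\le\lambda(T)$ & $O(1/\lambda(T))$ & none\\
\hline
\end{tabular}
\caption{Amortized communication for security $2^\kappa$ and time $\mathrm{poly}(\kappa,T)$ per OT, where $\kappa\gg\log T$. Base OTs are treated as given.}
\label{table:ot}
\end{table}

\medskip\noindent{\bf Further related work.}
Linear correlations can be compressed by replicating pseudorandom seeds~\cite{GI99,CDI05}. Ishai, Krawczyk and Rabin~\cite{IKR26} reach further correlations by keeping the replication pattern secret. Known black-box limitations concern the rounds of OT extension~\cite{GMMM18}, the sender's communication for chosen messages~\cite{DH24}, and the online phase of secure computation~\cite{HPY26}. They do not bound the cost of \emph{random} OT.

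Our generator takes its small-domain step and its use of a code syndrome from~\cite{Roy22}, and its hashing step from~\cite{IKNP03}. The new ingredient is the design in Section~\ref{subsec:design}. The underlying code is a storage code in the sense of Mazumdar~\cite{Maz15}. Its rank bound is a Frankl--Wilson argument~\cite{FW81}, with the monomial splitting of Croot, Lev and Pach~\cite{CLP17}. Playing two characteristics against each other has precedents in Shannon capacity~\cite{Alo98}, index coding~\cite{LS09} and locally decodable codes~\cite{Efr12}.

On the aggregation side, homomorphic secret sharing can shorten additive shares under lattice or other structured assumptions (see, e.g.,~\cite{BKS19,ABGIKM24}). PREAMBLE~\cite{AFKRT25} shortens the upload for block-sparse vectors, and handles dense vectors approximately by sampling. TAPAS~\cite{KP26} uses lattices to make one server's cost independent of $d$. Our sharing scheme borrows share lifting from~\cite{BKS19} and control bits from~\cite{BGI16}. It stores correction words in a random linear system, following work on oblivious key-value stores and multi-point functions~\cite{GPRTY21,BGHIT25}.

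\section{Model, Definitions and Preliminaries}
\label{sec:prelims}

Logarithms are to base two, and $[n]=\{1,\dots,n\}$. All parties have access to a random oracle $H$. Each query carries a tag that determines a finite range, and the answers to distinct queries are independent and uniform in their ranges. Different protocol components use disjoint tags. A \emph{$Q$-query distinguisher} makes at most $Q$ queries and is otherwise unbounded. Inputs are fixed before $H$ is drawn. In the running time of an OT generator, an oracle call counts as one step.

\subsection{OT Generators}

\begin{definition}[OT generator]
\label{def:pcg}
An OT generator for finite sets $\G_1,\dots,\G_n$ samples keys $(K_S,K_R)$. The sender expands $K_S$ into pairs $(a_{i,0},a_{i,1})\in\G_i^2$. The receiver expands $K_R$ into pairs $(\beta_i,a_i)\in\{0,1\}\times\G_i$. Both expansions are deterministic given $H$. The generator is \emph{$\kappa$-secure} if it satisfies the following conditions.
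\begin{itemize}
\item \textbf{Correctness.} It always holds that $a_i=a_{i,\beta_i}$ for every $i$.
\item \textbf{Receiver privacy.} A $Q$-query distinguisher that is given $K_S$ and the sender's output has advantage at most $Q2^{-\kappa}$ in telling $(\beta_i)_i$ from fresh uniform bits.
\item \textbf{Sender privacy.} A $Q$-query distinguisher that is given $K_R$ and the receiver's output has advantage at most $Q2^{-\kappa}$ in telling $(a_{i,1-\beta_i})_i$ from fresh uniform values.
\end{itemize}
\end{definition}

The privacy conditions are those of a pseudorandom correlation generator~\cite{BCGIKS19}, specialized to OT.

\subsection{Secret Sharing and Norm Verification}

\begin{definition}[Sharing scheme]
A sharing scheme for $\mathcal X\subseteq\Z^d$ over $\F_q$ maps $x\in\mathcal X$ to random keys $(K_0,K_1)$ of fixed lengths. Server $b$ expands $K_b$ deterministically, using $H$, into $Y_b\in\F_q^d$. The \emph{correctness error} is the maximum over $x$ of $\Pr[Y_0+Y_1\ne x\bmod q]$. The scheme has \emph{privacy error} $\delta(Q)$ if for each $b$ there is an efficient simulator, which is not given $x$, whose output no $Q$-query distinguisher tells from $K_b$ with advantage more than $\delta(Q)$.
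\end{definition}

We use PINE as a black box. Norms of vectors over $\F_q$ refer to representatives in $(-q/2,q/2]$.

\begin{theorem}[\cite{ROCT24}]
\label{thm:pine}
There is a constant $C$ such that for every prime $q\ge C\max\{B,\lambda\}$ there is an efficient public-coin protocol with the following properties. Each of two servers holds one additive share of $X\in\F_q^d$, and the client holds both.
\begin{enumerate}
\item \textbf{Completeness:} If $\|X\|_2^2\le B$, the servers accept with probability at least $1-2^{-\lambda}$.
\item \textbf{Soundness:} If $\|X\|_2^2>B$, they accept with probability at most $2^{-\lambda}+O((\sqrt d+\lambda\log q)/q)$, whatever the client does.
\item \textbf{Zero-Knowledge:} For every sharing of an $X$ with $\|X\|_2^2\le B$, the view of a server that follows the protocol can be simulated from its share, to statistical distance $2^{-\lambda}$.
\end{enumerate}
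The messages other than the public coins have total length $O(\sqrt d\log q+\lambda\log^2q)$.
\end{theorem}

\section{Silent Oblivious Transfer}
\label{sec:ot}

Section~\ref{subsec:code} constructs the code, and Section~\ref{subsec:design} equips it with sketches and labels. Section~\ref{subsec:generator} turns the resulting design into a generator.

\subsection{A Code on Orthogonal Sign Vectors}
\label{subsec:code}

Let $v\ge4$ be a power of two, and let $\Omega=\{z\in\{\pm1\}^v:z_v=1\}$. Write $z\perp i$ if $\ip zi=0$ over the integers.

\begin{lemma}
\label{lem:code}
The code
\[
\cC_0=\Big\{r\in\F_2^{\Omega}\;:\;r_i=\sum_{z\in\Omega,\ z\perp i}r_z\ \text{ for all }i\in\Omega\Big\}
\]
has codimension at most $2e^{-v/8}|\Omega|$.
\end{lemma}

\begin{proof}
Put $h=v/2$. For $z\in\Omega$, let $\bar z\in\F_2^{v-1}$ indicate which of its first $v-1$ entries are $-1$. Consider the polynomial
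\[
F(w)=\sum_{S\subseteq[v-1],\ |S|<h}\ \prod_{j\in S}w_j
\]
over $\F_2$. Suppose that $w$ has Hamming weight $t$, with binary digits $t_0,t_1,\dots$. Since $h$ is a power of two, Lucas' theorem gives
\[
F(w)=\sum_{j<h}\binom tj=\prod_{a<\log h}(1+t_a)\pmod 2 .
\]
So $F(w)=1$ exactly when $h$ divides $t$. As $t\le2h-1$, this means $t\in\{0,h\}$. If $\bar\imath+\bar z$ has weight $t$, then $\ip iz=v-2t$. Hence $F(\bar\imath+\bar z)=1$ exactly when $z=i$ or $z\perp i$. It follows that $\cC_0$ is the kernel of the matrix $(F(\bar\imath+\bar z))_{i,z\in\Omega}$.

Expand $F(\bar\imath+\bar z)$ into multilinear monomials. Each has degree at most $h-1$, so it has degree at most $(h-1)/2$ in $\bar\imath$ or in $\bar z$. Group the monomials of the first kind by their factor in $\bar\imath$, and the others by their factor in $\bar z$. Each group is a matrix of rank at most one. The rank is therefore at most twice the number of subsets of $[v-1]$ of size at most
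\[
\frac{h-1}2=\frac{v-1}2-\frac v4 .
\]
By Hoeffding's inequality, there are at most $2^{v-1}\exp(-2(v/4)^2/(v-1))\le e^{-v/8}|\Omega|$ such subsets.
\end{proof}

\subsection{Recovering a Long Secret from Short Sketches}
\label{subsec:design}

\begin{definition}[Recovery design]
An $(m,N,u,\varepsilon)$-recovery design for a finite set $\Sigma$ consists of:
\begin{itemize}
\item a set $\cZ$ of $m$ positions and a linear code $\cC\subseteq\F_2^{\cZ}$ of codimension at most $\varepsilon m$;
\item a set $\cY$ of size $N$ and, for each $z\in\cZ$, a sketch $y_z:\Sigma\to\cY$;
\item for each $i\in\cZ$ and $e\in[u]$, a nonempty set $\cN_{i,e}\subseteq\cZ$ and a function $f_{i,e}:\cY\to\F_3$.
\end{itemize}
These must satisfy three conditions.
\begin{enumerate}
\item \textbf{Recovery:} $r_i=\sum_{z\in\cN_{i,e}}r_z$ for all $r\in\cC$ and all $i,e$.
\item \textbf{Agreement:} For all $\sigma,i,e$, the value $f_{i,e}(y_z(\sigma))$ is the same for every $z\in\cN_{i,e}$. We call it the \emph{label} $\Lambda_{i,e}(\sigma)$.
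\item \textbf{Injectivity:} For every $i$, the map $\sigma\mapsto(\Lambda_{i,e}(\sigma))_{e\in[u]}$ is injective.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:design}
Let $v\ge4$ be a power of two, and let $k,D\ge1$. There is an explicit recovery design with
\[
|\Sigma|=3^{k^D},\qquad m=2^{(v-1)kD},\qquad N=3^{v^D},\qquad u=(2k)^D,\qquad\varepsilon=2kD\,e^{-v/8}.
\]
\end{lemma}

\begin{proof}
A position is a tuple $z=(Z_1,\dots,Z_D)$ of $v\times k$ matrices whose columns lie in $\Omega$. Thus $\cZ=\Omega^{kD}$. A \emph{line} is obtained by letting one of the $kD$ columns range over $\Omega$ and fixing the others. Let $\cC$ consist of the words whose restriction to every line belongs to $\cC_0$. There are $kD\cdot m/|\Omega|$ lines, so Lemma~\ref{lem:code} bounds the codimension by $\varepsilon m$.

Let $\Sigma=(\F_3^k)^{\otimes D}$ and $\cY=(\F_3^v)^{\otimes D}$. Reading the matrices modulo $3$, define
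\[
y_z(\sigma)=(Z_1\otimes\dots\otimes Z_D)\,\sigma .
\]
Fix a position $i=(I_1,\dots,I_D)$. The index $e$ ranges over pairs $(l,S)$ with $l\in[k]^D$ and $S\subseteq[D]$. Let $x_a$ be column $l_a$ of $I_a$. The set $\cN_{i,e}$ consists of the positions obtained from $i$ by replacing, for every $a\in S$, column $l_a$ of $I_a$ with a vector of $\Omega$ orthogonal to $x_a$. It is nonempty, because one can negate $v/2$ of the first $v-1$ entries of $x_a$. Let
\[
f_{i,e}(y)=\ip{x_1\otimes\dots\otimes x_D}{y}\in\F_3 .
\]

\medskip\noindent{\bf Recovery.}
Start from $r_i$, and apply the defining equation of $\cC_0$ once for each $a\in S$, along column $l_a$ of the $a$-th matrix. The result is $\sum_{z\in\cN_{i,e}}r_z$.

\medskip\noindent{\bf Agreement.}
Let $p_a=I_a^{\mathsf T}x_a\in\F_3^k$, and let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis. Take $z\in\cN_{i,e}$. If $a\notin S$, then $Z_a^{\mathsf T}x_a=p_a$. If $a\in S$, then entry $l_a$ changes from $\ip{x_a}{x_a}=v$ to $0$, and the other entries are unchanged. Therefore
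\begin{equation}
\label{eq:label}
f_{i,e}(y_z(\sigma))=\Big\langle\bigotimes_{a=1}^D Z_a^{\mathsf T}x_a,\ \sigma\Big\rangle
=\Big\langle\bigotimes_{a=1}^D\big(p_a-\mathbf 1_{a\in S}\cdot v\,\mathbf e_{l_a}\big),\ \sigma\Big\rangle ,
\end{equation}
which does not depend on $z$.

\medskip\noindent{\bf Injectivity.}
By \eqref{eq:label} and multilinearity, for every $l\in[k]^D$,
\[
\sum_{S\subseteq[D]}(-1)^{|S|}\Lambda_{i,(l,S)}(\sigma)
=\Big\langle\bigotimes_{a=1}^D\big(p_a-(p_a-v\,\mathbf e_{l_a})\big),\ \sigma\Big\rangle
=v^D\sigma_l .
\]
A power of two is nonzero in $\F_3$, so the labels determine every entry of $\sigma$.
\end{proof}

\begin{remark}[Why two characteristics are used]
\label{rem:linear}
Suppose instead that $\Sigma=\F_2^K$, that the sketches are linear maps to $\F_2^s$, and that the functions $f_{i,e}$ are $\F_2$-linear. The bilinear forms $\sigma_ar_i$ on $\Sigma\times\cC$ span a space of dimension at least $K(1-\varepsilon)m$. The three conditions put them all in the span of the $sm$ forms $y_z(\sigma)_j\,r_z$. Hence $K\le s/(1-\varepsilon)$, and the secret is hardly longer than one sketch.
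\end{remark}

\subsection{Putting it Together: The OT Generator}
\label{subsec:generator}

\paragraph{Protocol overview.}
The generator is in Figure~\ref{fig:generator}. It produces OTs in batches, with one OT for each information symbol of $\cC$. All batches use the same secrets and seeds, so only the corrections grow with $n$. The parameter $g$ counts independent secrets. Sublinear keys come from $g=1$, and larger $g$ buys more security.

\begin{figure}[!t]
\begin{boxedminipage}{\textwidth}
\small\medskip\noindent
\underline{\textbf{OT Generator}}

\medskip
\textbf{Common inputs:} A recovery design with $|\Sigma|\ge2^\lambda$, integers $n,g\ge1$, and $\kappa=g\lambda$. Fix an information set $\cI\subseteq\cZ$, so that restriction to $\cI$ is a bijection from $\cC$ to $\F_2^{\cI}$. Fix a bijection $\enc:\F_3\to\F_2^2\setminus\{0\}$, and put $\varphi_{i,e}=\enc\circ f_{i,e}$. The OTs are indexed by $n$ pairs $(j,i)$, where $j\le\lceil n/|\cI|\rceil$ is a batch and $i\in\cI$. The index $j$ is suppressed in the notation.

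\medskip
\textbf{Key generation:}
\begin{enumerate}
\item Sample uniform secrets $\sigma^1,\dots,\sigma^g\in\Sigma$ and a uniform $\salt\in\{0,1\}^\kappa$. Sample uniform seeds $K_{c,z,y}\in\{0,1\}^{\kappa+1}$ for all $(c,z,y)\in[g]\times\cZ\times\cY$. Write $y^*_{c,z}=y_z(\sigma^c)$.
\item In each batch $j$, let
\[
\mu_{c,z,y}=H(1,j,c,z,y,K_{c,z,y})\in\F_2,\qquad\tilde r^{\,c}_z=\sum_{y\in\cY}\mu_{c,z,y}.
\]
Let $r\in\cC$ be the codeword that agrees with $\tilde r^{\,1}$ on $\cI$. The \emph{corrections} are $\delta^c=r+\tilde r^{\,c}$ for $c\in[g]$. The entries of $\delta^1$ on $\cI$ are zero and are not stored.
\item $K_R$ consists of the salt and all the seeds. $K_S$ consists of the salt, the secrets, the seeds $K_{c,z,y}$ with $y\ne y^*_{c,z}$, and the corrections of all batches.
\end{enumerate}

\textbf{Receiver's expansion:} Compute $r$. For OT $(j,i)$, compute $V_i=(V_{i,c,e})_{c\in[g],e\in[u]}$, where
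\[
V_{i,c,e}=\sum_{z\in\cN_{i,e}}\ \sum_{y\in\cY}\mu_{c,z,y}\,\varphi_{i,e}(y).
\]
Output the choice bit $r_i$ and the value $H(2,\salt,j,i,V_i)$.

\medskip
\textbf{Sender's expansion:} For OT $(j,i)$, compute $\Delta_i=\big(\enc(\Lambda_{i,e}(\sigma^c))\big)_{c,e}$ and $W_i=(W_{i,c,e})_{c,e}$, where
\[
W_{i,c,e}=\sum_{z\in\cN_{i,e}}\Big(\delta^c_z\,\varphi_{i,e}(y^*_{c,z})+\sum_{y\ne y^*_{c,z}}\mu_{c,z,y}\big(\varphi_{i,e}(y)+\varphi_{i,e}(y^*_{c,z})\big)\Big).
\]
Output $H(2,\salt,j,i,W_i)$ and $H(2,\salt,j,i,W_i+\Delta_i)$.
\medskip
\end{boxedminipage}
\caption{OT Generator}
\label{fig:generator}
\end{figure}

\begin{theorem}
\label{thm:generator}
Fix an $(m,N,u,\varepsilon)$-recovery design with $|\Sigma|\ge2^\lambda$ and $\varepsilon\le1/2$, and put $L=\lambda um^2N$. For all $n,g\ge1$ and all finite output sets, Figure~\ref{fig:generator} is a $g\lambda$-secure OT generator. Its keys have total length at most
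\[
(g-1+2g\varepsilon)\,n+O(g^2L).
\]
With the design of Lemma~\ref{lem:design}, key generation and expansion take time $n\cdot\mathrm{poly}(g,L)$.
\end{theorem}

\begin{proof}
We check the three conditions of Definition~\ref{def:pcg}, and then the costs.

\medskip\noindent{\bf Correctness.}
In $V_{i,c,e}+W_{i,c,e}$, the terms $\mu_{c,z,y}\varphi_{i,e}(y)$ with $y\ne y^*_{c,z}$ cancel. Using agreement and then recovery, we get
\[
V_{i,c,e}+W_{i,c,e}
=\sum_{z\in\cN_{i,e}}(\delta^c_z+\tilde r^{\,c}_z)\,\varphi_{i,e}(y^*_{c,z})
=\enc(\Lambda_{i,e}(\sigma^c))\sum_{z\in\cN_{i,e}}r_z
=r_i\,\enc(\Lambda_{i,e}(\sigma^c)).
\]
Thus $V_i=W_i+r_i\Delta_i$, and the receiver's value is the sender's value with index $r_i$.

\medskip\noindent{\bf Sender privacy.}
The values that the receiver does not get are the oracle's answers at the points
\[
\pi_{j,i}=(2,\salt,j,i,V_i+\Delta_i).
\]
These points are distinct. Neither key generation nor the receiver's expansion queries them, since $\enc$ is never zero and so $\Delta_i\ne0$.

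In the ideal experiment, the distinguisher gets $K_R$, the receiver's output, and fresh uniform values $U_{j,i}$. The real experiment is distributed like the ideal one with the oracle's answer at each $\pi_{j,i}$ changed to $U_{j,i}$. The advantage is therefore at most the probability of querying some $\pi_{j,i}$ in the ideal experiment.

In that experiment, fix $K_R$, the oracle, the values $U_{j,i}$ and the distinguisher's coins. This fixes every $V_i$ and every query, while $(\sigma^1,\dots,\sigma^g)$ remains uniform. A query names at most one pair $(j,i)$. By injectivity, it equals $\pi_{j,i}$ for at most one tuple of secrets. The probability is thus at most $Q|\Sigma|^{-g}\le Q2^{-\kappa}$.

\medskip\noindent{\bf Receiver privacy.}
Consider a modified key generation in which, in every batch, the bits $\mu_{c,z,y^*_{c,z}}$ are sampled independently of the oracle. The distinguisher's view is then independent of the seeds $K_{c,z,y^*_{c,z}}$. The modification is noticed only by a query that contains one of these seeds together with its index $(c,z,y^*_{c,z})$. The sender's expansion makes no such query. So the modification changes the acceptance probability by at most $Q2^{-\kappa-1}$, in the real experiment and in the ideal one.

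After the modification, the words $\tilde r^{\,c}$ of all batches are uniform and independent, given the oracle, the salt, the secrets and the seeds. In each batch, the map
\[
(\tilde r^{\,1},\dots,\tilde r^{\,g})\ \longmapsto\ \big(r|_{\cI},\ \delta^1|_{\cZ\setminus\cI},\ \delta^2,\dots,\delta^g\big)
\]
is a bijection of $\F_2^{gm}$. Hence the choice bits are uniform and independent of $K_S$ and the oracle, and the two modified experiments coincide. The total advantage is at most $Q2^{-\kappa}$.

\medskip\noindent{\bf Costs.}
A batch has $gm-|\cI|$ correction bits, and $|\cI|\ge(1-\varepsilon)m$. The number of correction bits is therefore at most
\[
\Big(\frac n{|\cI|}+1\Big)\big(gm-|\cI|\big)\le\Big(\frac g{1-\varepsilon}-1\Big)n+gm\le(g-1+2g\varepsilon)n+gm .
\]
The seeds and salts take $O(gmN\kappa)$ bits. The secrets take $O(gu)$ bits, because $|\Sigma|\le3^u$ by injectivity. Linear algebra finds $\cI$ and an encoder for $\cC$ in time $\mathrm{poly}(m)$. Each OT needs $gu$ sums of $O(mN)$ terms.
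\end{proof}

The salt plays no part in this proof. It ensures that all the output values also look uniform to an observer who holds neither key, as the definition in~\cite{BCGIKS19} requires.

\begin{corollary}
\label{cor:main}
There is a function
\[
L(\lambda)\le\exp\Big(\exp\big(O(\sqrt{\log\lambda\,\log\log\lambda})\big)\Big)
\]
such that for all $\lambda\ge16$ and $n,g\ge1$ there is a $g\lambda$-secure generator for $n$ OTs with total key length at most $(g-1+2g/\lambda)n+O(g^2L(\lambda))$ and running time $n\cdot\mathrm{poly}(g,L(\lambda))$. In particular:
\begin{enumerate}
\item For large $n$, there is a $\lambda(n)$-secure generator with key length $2n/\lambda(n)+n^{o(1)}$ and running time $n^{1+o(1)}$.
\item For large $\kappa$, there is a $\kappa$-secure generator with key length $2n\kappa/\lambda(\kappa)+\mathrm{poly}(\kappa)$ and running time $n\cdot\mathrm{poly}(\kappa)$.
\end{enumerate}
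\end{corollary}

\begin{proof}
In Lemma~\ref{lem:design}, take
\[
D=\Big\lceil\sqrt{\log\lambda/\log\log\lambda}\,\Big\rceil,\qquad k=\lceil\lambda^{1/D}\rceil,
\]
and let $v$ be the least power of two that is at least $8\ln(2\lambda kD)$. Then $|\Sigma|\ge2^\lambda$, $\varepsilon\le1/\lambda$ and $v=O(\log\lambda)$. Both $\log k$ and $D\log v$ are $O(\sqrt{\log\lambda\log\log\lambda})$. Since $\log L=O(vkD+v^D)$, Theorem~\ref{thm:generator} gives the general statement.

For $\lambda=\lambda(n)$ we have $\sqrt{\log\lambda\log\log\lambda}=O(\sqrt c\,\log\log n)$. If $c$ is small enough, then $\log L(\lambda(n))\le\sqrt{\log n}$ for large $n$, so $L(\lambda(n))=n^{o(1)}$. Part~1 is the case $\lambda=\lambda(n)$ and $g=1$. Part~2 is the case $\lambda=\lambda(\kappa)$ and $g=\lceil\kappa/\lambda\rceil$.
\end{proof}

\paragraph{Removing the dealer.}
Two semi-honest parties can generate the keys as follows. The receiver samples the seeds and the salt, and the sender samples the secrets. For each $(c,z,y)$ they run one base OT with their roles reversed. The receiver offers $(K_{c,z,y},0)$, and the sender selects the second entry exactly when $y=y^*_{c,z}$. The receiver then sends the salt and the corrections, which do not depend on the secrets.

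With ideal base OTs, each party's view is exactly its key. The protocol uses $gmN\le gL$ base OTs on $(\kappa+1)$-bit strings, followed by one message that is shorter than $K_S$. This completes the proof of Theorem~\ref{thm:intro-ot}. Combined with Beaver's reduction from chosen-input OT to random OT~\cite{Bea95}, Part~1 also gives chosen-input bit OT at $3+o(1)$ bits per instance.

\section{Norm-Verified Aggregation}
\label{sec:aggregation}

The client now acts as the dealer for two independent OT generators, one with each server as the receiver. It runs all the expansions itself, so it knows every OT value.

We say that the OTs are \emph{ideal for server $b$} if the values that server $b$ lacks are replaced by fresh uniform ones. These are the other server's choice bits in one generator, and the values that server $b$ did not receive in the other. Public random objects are read from reserved entries of $H$.

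\subsection{Sparse-Sharing Subprotocol}

\paragraph{Protocol overview.}
The protocol of Figure~\ref{fig:sparse} shares a vector $c$ with few nonzero entries. The servers derive masks from their OT values. The masks are equal where $c_i=0$ and unrelated elsewhere, and neither server can tell which case holds. A short vector $P$ then sets the difference of the shares on the support of $c$.

\begin{figure}[!t]
\begin{boxedminipage}{\textwidth}
\small\medskip\noindent
\underline{\textbf{Sparse-Sharing Protocol}}

\medskip
\textbf{Common inputs:} Integers $n,t,\lambda$, an abelian group $\G$ whose order is a power of a prime $p$, and a public uniform matrix $A\in\{0,\dots,p-1\}^{n\times(t+\lambda)}$.

\medskip
\textbf{Client input:} A vector $c\in\G^n$.

\medskip
\textbf{OTs:} For each $i\in[n]$ and $b\in\{0,1\}$, server $1-b$ holds $a^b_{i,0},a^b_{i,1}\in\G$. Server $b$ holds $\beta^b_i$ and $a^b_{i,\beta^b_i}$.

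\medskip
\textbf{The Protocol:}
\begin{enumerate}
\item If the rows of $A$ on the support of $c$ are linearly dependent modulo $p$, the client replaces $c$ by $0$. Let $\chi_i=1$ if $c_i\ne0$, and $\chi_i=0$ otherwise.
\item The client samples uniform bits $\tau_{0,i}$, and sets $\tau_{1,i}=\tau_{0,i}\oplus\chi_i$ and $\gamma_{b,i}=\beta_i^{1-b}\oplus\chi_i$. The \emph{mask} of server $b$ is
\[
\omega_{b,i}=a^b_{i,\beta^b_i}+a^{1-b}_{i,\gamma_{b,i}} .
\]
\item The client samples $P\in\G^{t+\lambda}$ uniformly, subject to
\[
(AP)_i=(\tau_{0,i}-\tau_{1,i})(c_i-\omega_{0,i}+\omega_{1,i})\qquad\text{whenever }\chi_i=1 .
\]
\item Server $b$ receives $P$ and $(\tau_{b,i},\gamma_{b,i})_{i\in[n]}$. It outputs $z_{b,i}=\omega_{b,i}+\tau_{b,i}(AP)_i$ for each $i$.
\end{enumerate}
\smallskip
\end{boxedminipage}
\caption{Sparse-Sharing Protocol}
\label{fig:sparse}
\end{figure}

\begin{lemma}
\label{lem:sparse}
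The protocol of Figure~\ref{fig:sparse} has the following properties.
\begin{enumerate}
\item \textbf{Correctness:} If $c$ has at most $t$ nonzero entries, then $z_0-z_1=c$, except with probability at most $2^{-\lambda}$ over $A$.
\item \textbf{Privacy:} Fix any $c$, any $A$, and server $b$'s own OT outputs. If the OTs are ideal for server $b$, then its message is uniformly distributed.
\end{enumerate}
Each server receives at most $2n+(t+\lambda)\lceil\log|\G|\rceil$ bits.
\end{lemma}

\begin{proof}
A fixed set of at most $t$ rows is dependent modulo $p$ with probability at most $\sum_{j<t}p^{j-t-\lambda}\le2^{-\lambda}$. Independent rows contain a maximal square submatrix whose determinant is prime to $p$. They therefore define a surjective homomorphism between the corresponding powers of $\G$, so Step~3 always has a solution.

If $\chi_i=0$, both masks equal $a^0_{i,\beta^0_i}+a^1_{i,\beta^1_i}$, and $\tau_{0,i}=\tau_{1,i}$. Hence $z_{0,i}=z_{1,i}$. If $\chi_i=1$, then $\tau_{0,i}-\tau_{1,i}=\pm1$, and the equation in Step~3 gives $z_{0,i}-z_{1,i}=c_i$.

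For privacy, note that when $\chi_i=1$, the mask $\omega_{1-b,i}$ contains the term $a^b_{i,1-\beta^b_i}$. This term is fresh and uniform, and it appears nowhere else. Conditioned on all the bits $\tau$ and $\gamma$, the right-hand sides in Step~3 are thus uniform and independent. A uniform preimage of a uniform element under a surjective homomorphism is uniform. So $P$ is uniform and independent of these bits. Finally, the bits $\tau_{b,i}$ are uniform, and the bits $\gamma_{b,i}$ are masked by the fresh bits $\beta_i^{1-b}$.
\end{proof}

\subsection{Repairing Wraparound}

\paragraph{Protocol overview.}
The scheme is in Figure~\ref{fig:share}. At level $j$, at most a $4^{-j}$ fraction of the coordinates wrap around in expectation. We group the coordinates into blocks of length $2^j$. Up to lower-order terms, the number of blocks and the total length of the affected blocks are then both $O(2^{-j}d)$. After $\log\log q$ levels, the repair is cheap enough to be done over $\F_q$.

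\begin{figure}[!t]
\begin{boxedminipage}{\textwidth}
\small\medskip\noindent
\underline{\textbf{Short-Sharing Scheme}}

\medskip
\textbf{Common inputs:} $d$, $R>0$, $\lambda$, and a prime $q$. Put $J=\lceil\log\log q\rceil$ and $M_j=4^j\lceil R\rceil$.

\medskip
\textbf{Client input:} A vector $x\in\Z^d$ with $\|x\|_1\le Rd$.

\medskip
\textbf{The Scheme:} The client simulates both servers. The key $K_b$ consists of server $b$'s two generator keys (Corollary~\ref{cor:main} with $g=1$) and all messages addressed to it below. Every step uses new OTs and new public randomness.
\begin{enumerate}
\item Take one OT with values $a_0,a_1\in\Z_{M_0}^d$ in which server $0$ is the sender. Server $0$ sets $s_0=a_0+a_1$. The client sends $s_1=s_0-x\bmod M_0$ to server $1$.
\item For $j=0,\dots,J$:
\begin{enumerate}
\item Let $\rho\in\Z_{M_j}^d$ be public and uniform. Server $b$ takes the representative $w_b\in\{0,\dots,M_j-1\}^d$ of $s_b+\rho$.
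\item The client computes the carry vector $c=\lfloor(x-w_0+w_1)/M_j\rfloor$. It cuts $c$ into $n_j=\lceil d/2^j\rceil$ blocks of length $2^j$, padding with zeros.
\item The parties run Figure~\ref{fig:sparse} on these blocks, with $t_j=\lceil2\cdot4^{-j}d\rceil+\lambda$. The group is $\Z_4^{2^j}$ if $j<J$, and $\F_q^{2^j}$ if $j=J$. Let $z_b$ be the first $d$ coordinates of server $b$'s output.
\item If $j<J$, server $b$ sets $s_b=w_b+M_jz_b\bmod M_{j+1}$. If $j=J$, it outputs $Y_b=(-1)^b(w_b+M_Jz_b)\bmod q$.
\end{enumerate}
\end{enumerate}
\smallskip
\end{boxedminipage}
\caption{Short-Sharing Scheme}
\label{fig:share}
\end{figure}

\begin{theorem}
\label{thm:share}
For $\lambda\ge16$, Figure~\ref{fig:share} is a sharing scheme for $\{x\in\Z^d:\|x\|_1\le Rd\}$ over $\F_q$ with the following properties.
\begin{enumerate}
\item \textbf{Correctness:} The correctness error is at most $2(J+1)2^{-\lambda}$.
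\item \textbf{Privacy:} The privacy error is at most $2Q\,2^{-\lambda}$.
\end{enumerate}
The keys have total length at most $d\log\lceil R\rceil+O(d+\lambda\log^2q+L(\lambda))$. All algorithms run in time polynomial in $d$, $\log\lceil R\rceil$, $\log q$ and $L(\lambda)$.
\end{theorem}

\begin{proof}
We treat correctness, privacy and length in turn.

\medskip\noindent{\bf Correctness.}
We show that $s_0-s_1\equiv x\pmod{M_j}$ at the start of level $j$, unless an earlier level has failed. Step~1 ensures this for $j=0$. Assume it for $j$, and condition on all earlier steps. Then $x=w_0-w_1+M_jc$ over the integers.

The shift $\rho$ makes the coordinates of $w_1$ uniform and independent. We have $c_i=0$ exactly when $0\le w_{1,i}+x_i<M_j$. So the events $c_i\ne0$ are independent, and they have probabilities at most $|x_i|/M_j$. Their number $X$ has mean at most $\nu=4^{-j}d$, and hence $\mathbb E[2^X]\le e^\nu\le2^{2\nu}$. Markov's inequality gives $\Pr[X>t_j]\le2^{-\lambda}$.

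If $X\le t_j$, at most $t_j$ blocks are nonzero. By Lemma~\ref{lem:sparse}, except with probability $2^{-\lambda}$, we then have $z_0-z_1\equiv c$ modulo $4$ (if $j<J$) or modulo $q$ (if $j=J$). Thus $(w_0+M_jz_0)-(w_1+M_jz_1)\equiv x$ modulo $M_{j+1}$ or modulo $q$, respectively. A union bound over the $J+1$ levels gives the claim.

\medskip\noindent{\bf Privacy.}
Fix $b$. The simulator samples server $b$'s generator keys honestly and appends uniform messages.

The real messages can be computed from $x$, the public randomness, server $b$'s OT outputs, and the OT values that it lacks. Apply receiver privacy to the generator in which server $b$ is the sender, and then sender privacy to the other generator. Each reduction simulates all unrelated parts of the oracle itself, so it makes at most $Q$ queries. These two steps make the OTs ideal for server $b$, at a cost of $2Q2^{-\lambda}$.

In the resulting experiment, condition on the oracle and on server $b$'s generator keys. If $b=1$, the message $s_1$ is uniform, because one of $a_0,a_1$ is fresh. By Lemma~\ref{lem:sparse}, the message at each level is uniform conditioned on all earlier steps. This is the simulator's distribution.

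\medskip\noindent{\bf Length.}
Step~1 sends $\lceil d\log\lceil R\rceil\rceil$ bits. A level $j<J$ sends
\[
O\big(n_j+(t_j+\lambda)2^j\big)=O(2^{-j}d+\lambda2^j)
\]
bits. Since $\log q\le2^J<2\log q$, these levels cost $O(d+\lambda\log q)$ in total. Level $J$ sends
\[
O\big(n_J+(t_J+\lambda)2^J\log q\big)=O(d+\lambda\log^2q)
\]
bits. Each generator produces at most $1+\sum_jn_j\le2d+J+2$ OTs, so its keys take $O((d+J)/\lambda+L(\lambda))$ bits. Apart from the generators, the running time is dominated by solving linear systems modulo $4$ and modulo $q$.
\end{proof}

\subsection{Putting it Together: The Norm-Bound Protocol}

The client runs Figure~\ref{fig:share} with $R=\sqrt{B/d}$. It then runs PINE with the servers on the expanded shares $Y_0,Y_1$. A server rejects any key that does not parse.

\begin{theorem}
\label{thm:norm}
Let $B\ge d$ and $\lambda\ge16$, and let $q\ge C\max\{B,\lambda\}$ be prime, with $C$ as in Theorem~\ref{thm:pine}. Put $\eta=(2\lceil\log\log q\rceil+3)2^{-\lambda}$. The protocol above has the following properties.
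\begin{enumerate}
\item \textbf{Completeness:} If $\|x\|_2^2\le B$, then with probability at least $1-\eta$ the servers hold additive shares of $x$ and accept.
\item \textbf{Soundness:} For every client strategy, the probability that the servers accept while $\|Y_0+Y_1\|_2^2>B$ is at most $2^{-\lambda}+O((\sqrt d+\lambda\log q)/q)$.
\item \textbf{Zero-Knowledge:} If $\|x\|_2^2\le B$, the view of a server that follows the protocol can be simulated without $x$. A $Q$-query distinguisher has advantage at most $\eta+2Q2^{-\lambda}$.
\end{enumerate}
The client sends at most
\[
\frac d2\log\frac Bd+O\big(d+\lambda\log^2q+L(\lambda)\big)
\]
bits. Apart from public coins, the servers exchange $O(\sqrt d\log q+\lambda\log^2q)$ bits. Conversely, every sharing scheme for $\{x\in\Z^d:\|x\|_2^2\le B\}$ over $\F_q$ with correctness error at most $1/2$ has total key length at least $\frac d2\log\frac Bd-1$.
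\end{theorem}

\begin{proof}
By Cauchy--Schwarz, $\|x\|_1\le\sqrt{dB}=Rd$. Completeness and the communication bounds follow from Theorems~\ref{thm:share} and~\ref{thm:pine}, using $\lceil R\rceil\le2R$ and $\sqrt d\log q\le d+\log^2q$.

For soundness, any two keys that parse determine a vector $Y_0+Y_1\in\F_q^d$ before PINE's coins are tossed. PINE's soundness applies to this vector. In particular, the servers never need to check that the OTs are well formed.

For zero-knowledge, first replace the server's PINE view by the output of PINE's simulator on $Y_b$. Conditioned on the oracle and on any keys that expand correctly, this changes the distribution by at most $2^{-\lambda}$. The total change is therefore at most $\eta$. The view can now be computed from the server's key, its own OT outputs and the public randomness. All of these are available to the reductions in the privacy proof of Theorem~\ref{thm:share}. That proof therefore replaces the key by a simulated one, at a further cost of $2Q2^{-\lambda}$.

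For the converse, the ball contains the cube $\{-\lfloor R\rfloor,\dots,\lfloor R\rfloor\}^d$. This cube has at least $R^d$ points, and they are distinct modulo $q$. For a fixed oracle, keys of total length $\ell$ can represent at most $2^\ell$ vectors. Each point of the cube must be representable with probability at least $1/2$ over the oracle. Hence $2^\ell\ge R^d/2$.
\end{proof}

Theorem~\ref{thm:intro-agg} is the case $\lambda=\lambda(d)$, where both $\lambda$ and $L(\lambda)$ are $d^{o(1)}$.

\section{Performance Evaluation}
\label{sec:performance}

Table~\ref{table:regimes} lists three settings of Theorem~\ref{thm:generator}. The first and last rows restate Corollary~\ref{cor:main}. The middle row gives up some security for shorter keys. It uses Lemma~\ref{lem:design} with $D=3$, $v=\Theta(\log^{1/3}n)$ and $k=\Theta(\log^{2/3}n)$, with constants chosen so that $m,N\le n^{1/10}$, and it takes $g=1$.

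\begin{table}[!ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Total key length & Advantage with $Q$ queries & Running time\\
\hline\hline
$O(n/\lambda(n))$ & $Q\cdot2^{-\lambda(n)}$ & $n^{1+o(1)}$\\
\hline
$n\cdot2^{-\Omega(\log^{1/3}n)}$ & $Q\cdot2^{-\Omega(\log^2n)}$ & $\mathrm{poly}(n)$\\
\hline
$O(n\kappa/\lambda(\kappa))+\mathrm{poly}(\kappa)$ & $Q\cdot2^{-\kappa}$ & $n\cdot\mathrm{poly}(\kappa)$\\
\hline
\end{tabular}
\caption{Generating $n$ random string OTs from a random oracle.}
\label{table:regimes}
\end{table}

\medskip\noindent{\bf On concrete parameters.}
These are feasibility results. The secret is longer than a sketch only when $k>v$. For the bound of Lemma~\ref{lem:design} to give $\varepsilon\le1/2$ as well, we need $v\ge64$, and the code then has more than $2^{4000}$ positions. At practical sizes, SoftSpokenOT, LPN-based silent OT and plain PINE remain preferable.

\medskip\noindent{\bf On the security guarantee.}
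In the sublinear regime, our security bound exceeds every quasi-polynomial in $n$ but falls short of $2^{n^{\Omega(1)}}$. The compression factor is $n^{o(1)}$, whereas LPN gives a polynomial factor. Theorem~\ref{thm:generator} applies to any recovery design, so smaller designs would improve both quantities. Our proofs use a random oracle, and they do not give a construction from an arbitrary one-way function. We have analyzed the two-party protocol only for semi-honest parties, and the aggregation protocol only for malicious clients and semi-honest servers.

\end{document}
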